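# Online nearest neighbor classification under weak dependence: the exact mixing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the strong mixing rates under which the nearest neighbor rule learns. Suppose that instances in $\mathbb R^d$ have uniformly dominated marginals and $\alpha$-mixing coefficients at most $a(t)$. If $\sum_t a(t)/t<\infty$, then the mistake rate of the 1-nearest neighbor rule vanishes almost surely on every Borel concept, and the theorems of Cover–Hart and Stone hold online. Neither stationarity nor a boundary condition is needed. If the sum diverges, all three conclusions fail, already for a stationary process on $[0,1]$ with noiseless labels. The positive half comes from a general condition on the instances, which smoothed adversaries also satisfy.

## 1 Introduction

Fix a norm on $\mathbb R^d$. In online classification, each round $t=1,2,\ldots$ has three steps:

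- an instance $X_t\in\mathbb R^d$ arrives,
- the learner announces a guess $\hat Y_t\in\{0,1\}$,
- the learner is shown the label $Y_t\in\{0,1\}$.

Given the whole sequence of instances, the labels are independent, and $Y_t=1$ with probability $\eta(X_t)$ for a fixed Borel function $\eta$. In the *realizable* case, $\eta$ is a $\{0,1\}$-valued *concept*. We write
$$\mathrm{mistakes}_T:=\sum_{t=1}^T\mathbf 1\{\hat Y_t\ne Y_t\}.$$

> **The $k_t$-nearest neighbor rule.** In round $t$, predict the majority label of the $k_t$ earlier instances closest to $X_t$. Distance ties may be broken in any measurable way that ignores the labels. If there are too few earlier instances, or the vote is tied, predict $0$.

For i.i.d. instances this rule is well understood. With one neighbor it learns every concept, and under noise its error is asymptotically at most twice the Bayes error. With $k_t\to\infty$ and $k_t/t\to0$ it attains the Bayes error (Cover and Hart, 1967; Stone, 1977).

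Dasgupta and So (2023) asked for general conditions under which the 1-nearest neighbor rule learns without independence. Their answer requires each instance to remain spread out when conditioned on the *entire* past. The standard models of dependent data make a different assumption, namely that the distant past has little effect on the future.

> **Question.** How quickly must dependence decay for the nearest neighbor rule to learn every concept?

### 1.1 A negative example: one misleading instance

**Example 1.** Let the concept be $\mathbf 1\{x=0\}$ on $\mathbb R$, and let the instances be $0,4^{-1},4^{-2},\ldots$. Every instance after the first has $0$ as its nearest neighbor, and is misclassified.

Here a set that is visited once causes every mistake. This is the main obstacle for general concepts. By Lusin's theorem, a Borel concept is continuous once a set of small measure is removed. But to bound the mistakes, we must also show that the few instances in that set do not serve as neighbors too often.

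### 1.2 Weakly dependent instances

Let $\nu$ be any Borel probability measure on $\mathbb R^d$. It may be singular or have atoms.

**Definition 2 (Dominated marginals).** A family of distributions is *uniformly dominated* by $\nu$ if for every $\epsilon>0$ there is a $\delta>0$ such that each member gives mass at most $\epsilon$ to each Borel set of $\nu$-mass at most $\delta$. A process has *$\nu$-dominated marginals* if the laws of the $X_t$ form such a family.

Every stationary process has dominated marginals, with $\nu$ the law of $X_1$. The *$\nu$-dominated adversary* of Dasgupta and So satisfies the much stronger requirement that the conditional laws of $X_t$ given the past form such a family.

**Definition 3 (Mixing rate).** The *strong mixing coefficients* of the process (Rosenblatt, 1956) are
$$\alpha(m):=\sup\big|\Pr(E\cap E')-\Pr(E)\Pr(E')\big|,$$
where the supremum is over all $t$, all $E\in\sigma(X_s:s\le t)$ and all $E'\in\sigma(X_s:s\ge t+m)$. A *mixing rate* is a nonincreasing sequence $a:\mathbb N\to[0,1]$ that tends to zero.

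### 1.3 Main results

Call a sequence $(k_t)$ of positive integers *regular* if it is nondecreasing, $k_t/t\to0$, and $\sup_t k_{2t}/k_t<\infty$. Constant sequences are regular, as are $\lceil\log(1+t)\rceil$ and $\lceil t^\theta\rceil$ for $0<\theta<1$.

**Theorem 4 (The exact mixing threshold).** *Let $a$ be a mixing rate.*

**(A)** *Suppose that $\sum_t a(t)/t<\infty$. Then the following hold for every process in $\mathbb R^d$ with dominated marginals and $\alpha\le a$.*

1. *On every Borel concept, the 1-nearest neighbor rule satisfies*
$$\mathrm{mistakes}_T/T\to0\quad\text{a.s.}$$
2. *For every $\eta$, the 1-nearest neighbor rule satisfies*
$$\mathbb E[\mathrm{mistakes}_T]=\sum_{t=1}^T\mathbb E\big[2\eta(X_t)(1-\eta(X_t))\big]+o(T).$$
3. *For every $\eta$ and every regular $k_t\to\infty$, the $k_t$-nearest neighbor rule satisfies*
$$\mathbb E[\mathrm{mistakes}_T]=\sum_{t=1}^T\mathbb E\big[\min\{\eta(X_t),1-\eta(X_t)\}\big]+o(T).$$

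**(B)** *Suppose that $\sum_t a(t)/t=\infty$. Then there are a stationary process in $[0,1]$ with $\alpha\le a$, a Borel concept, and a regular $k_t\to\infty$, for which both rules satisfy*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{mistakes}_T]}T=1\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathrm{mistakes}_T}T=1\quad\text{a.s.}$$

So each of the three classical guarantees holds for all processes with a given mixing rate exactly when $\sum_t a(t)/t$ converges. For example, decay of order $(\log t)^{-1.01}$ is enough, and decay of order $1/\log t$ is not.

Section 2 introduces a condition on the instances, *domination in hindsight*. Section 3 shows that it implies the conclusions of (A), and that the first survives even if an adversary who sees the whole sequence deletes any rounds it likes. Section 4 verifies the condition for mixing processes. Section 5 proves (B).

### 1.4 Related works

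Dasgupta and So (2023) proved consistency against dominated adversaries for concepts with essentially countable boundary. In their 2024 paper, they showed that a bound on long-run frequencies suffices when the boundary is null. They also covered all measurable concepts for dominated adversaries on upper doubling spaces, by bounding the influence of a small exceptional set. We follow that general plan. Bhattacharjee, So and Dasgupta (2025) treat noisy labels under dominated adversaries. These papers allow more general metric spaces than we do. Kulkarni and Posner (1995) allow arbitrary instances but impose continuity conditions on $\eta$.

For dependent training data, Irle (1997) proves consistency results under mixing conditions. Holst and Irle (2001) compute the asymptotic nearest neighbor risk for a class of models that includes hidden Markov models. Steinwart, Hush and Scovel (2009) analyze support vector machines under polynomial $\alpha$-mixing. Gao, Hou and Lin (2026) bound nearest neighbor radii under polynomial and geometric $\alpha$-mixing. We know of no earlier necessary and sufficient mixing rate for a nearest neighbor rule.

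Hanneke (2021) and Blanchard (2022) construct nonstationary processes that are learnable but defeat the 1-nearest neighbor rule. Our counterexample borrows from Blanchard the use of repeated geometric approaches to a differently labeled point. The new difficulty is to hide these approaches in a stationary process with a prescribed mixing rate. Blanchard's modified rule learns every concept on every stationary process, so our threshold is a property of the classical rule.

The doubling argument in Section 4 is in the spirit of Ibragimov (1975), whose central limit theorem imposes the same series condition on maximal correlations. Other tools are credited where they appear.

## 2 Preliminaries

Write $B(x,r)$ and $B[x,r]$ for open and closed balls. For an interval $I$ of rounds, let $N_I(A)$ be the number of $t\in I$ with $X_t\in A$. All partitions are finite and Borel.

### 2.1 Domination in hindsight

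Dominated marginals keep the instances from concentrating on a small set fixed in advance. We cannot ask the same of every small set chosen afterwards, since the sample itself may be null. We can ask it of sets chosen afterwards at a fixed resolution. For a partition $\Pi$, define
$$\mathrm{conc}(I,\Pi,\delta):=\max\big\{N_I(U)/|I|\ :\ U\text{ is a union of cells of }\Pi,\ \nu(U)\le\delta\big\}.$$

**Definition 5 (Domination in hindsight).** A process is *$\nu$-dominated in hindsight* if for every $\epsilon>0$ there is a $\delta\in(0,1)$ with the following property. Whenever $I_j$ are deterministic intervals of length $2^j$, and $\Pi_j$ are deterministic partitions with at most $\delta2^j$ cells for all large $j$,
$$\limsup_{j\to\infty}\ \mathrm{conc}(I_j,\Pi_j,\delta)\le\epsilon\quad\text{a.s.}$$

**Lemma 6.** *The instances of a $\nu$-dominated adversary are $\nu$-dominated in hindsight.*

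*Proof.* Choose $\delta\le\epsilon^2$ so that sets of $\nu$-mass at most $\delta$ have conditional probability at most $\epsilon$ in every round. Let $n=2^j$. By the Azuma–Hoeffding inequality and a union bound over at most $2^{\delta n}$ sets, $\mathrm{conc}(I_j,\Pi_j,\delta)>2\epsilon$ has probability at most $2^{\delta n}e^{-2\epsilon^2n}$. Apply the Borel–Cantelli lemma. ∎

### 2.2 Chains and enclosures

For $p\in(0,1)$, let
$$r_p(x):=\min\{r\ge0:\nu(B[x,r])\ge p\}.$$
This function is 1-Lipschitz, and $\nu(B(x,r_p(x)))\le p$. For $\nu$-almost every $x$, we have $r_p(x)\to0$ as $p\to0$.

Partition the unit sphere into $\gamma<\infty$ Borel sets of diameter less than one. These divide $\mathbb R^d\setminus\{w\}$ into $\gamma$ *cones at $w$*. Suppose that $x,x'$ lie in one cone and $u':=\|x'-w\|\le u:=\|x-w\|$. Moving $x$ radially to distance $u'$ from $w$ shows that
$$\|x-x'\|<(u-u')+u'=\|x-w\|.\tag{1}$$
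This gives the following form of Stone's lemma.

**Lemma 7 (Cones).** *For every finite Borel measure $\lambda$, point $w$ and $s>0$,*
$$\lambda\big\{x\ne w:\ \lambda\big(B(x,\|x-w\|)\big)\le s\big\}\le\gamma s.$$

*Proof.* Let $E$ be the part of this set in one cone. For $x\in E$, inequality (1) gives $\lambda(E\cap B[w,\|x-w\|])\le s$. If $E$ is nonempty, it is an increasing countable union of such sets. So $\lambda(E)\le s$. ∎

A *$p$-chain* is a Borel set $C$ with a Borel *height* function $h:C\to\mathbb R$ such that
$$x,x'\in C\ \text{ and }\ h(x')\le h(x)\quad\Longrightarrow\quad x'\in B[x,r_p(x)].$$

**Lemma 8 (Chains).** *For each $\delta\in(0,1)$ there is a $C_1\ge1$ such that, for every $p\in(0,1)$, at most $C_1/p$ disjoint $p$-chains cover all but $\delta$ of the mass of $\nu$.*

*Proof.* Draw $\lceil p^{-1}\log(1/\delta)\rceil$ independent points from $\nu$. Each ball $B[x,r_p(x)]$ misses all of them with probability at most $\delta$. By Fubini's theorem, we may fix the points so that the $x$ whose balls miss them have mass at most $\delta$.

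Assign every other $x$ to the first of the points $w$ that lies in its ball. Divide the set assigned to $w$ according to the $\gamma$ cones at $w$ and the singleton $\{w\}$. By (1), each part is a $p$-chain with height $\|x-w\|$. ∎

**Lemma 9 (Enclosures).** *For each $\delta\in(0,1)$ there is a $C_2$ such that the following holds for every $p\in(0,1)$. There are at most $1+1/p$ disjoint Borel sets, called enclosures, each of $\nu$-mass at most $C_2p$. For all $x$ outside a Borel set of mass at most $\delta$, the ball $B(x,r_p(x))$ lies in a single enclosure.*

This is a version for measures of the sphere separator theorem of Miller, Teng, Thurston and Vavasis (1997). Appendix A gives a direct proof.

**Proof sketch of Theorem 4(A).** Consider one neighbor, and let $p$ be a large multiple of $1/T$. An instance whose neighbor is farther away than $r_p$ sets a record low height in its chain. The records set during a short window lie mostly in a set of small mass, so domination in hindsight makes them rare. It also keeps most instances out of overfull enclosures. Thus, in most rounds, only boundedly many of $X_1,\ldots,X_T$ are closer to $X_t$ than its neighbor is. By Lemma 7, each instance then serves a bounded number of such rounds, which rules out the behavior in Example 1.

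## 3 Convergence under domination in hindsight

Let $S\subset\mathbb N$ be a set of *retained* rounds. For $t\in S$, let $\mathcal N_t$ consist of $k_t$ earlier retained rounds whose instances are closest to $X_t$. For $f:\mathbb R^d\to[0,1]$, put
$$\Delta_t(f):=\frac1{k_t}\sum_{s\in\mathcal N_t}|f(X_s)-f(X_t)|.$$
Set $\Delta_t(f):=1$ if fewer than $k_t$ rounds are available.

**Theorem 10 (Convergence of neighbor values).** *Let the process be $\nu$-dominated in hindsight, let $(k_t)$ be regular, and let $f:\mathbb R^d\to[0,1]$ be Borel. Almost surely, simultaneously for all $S$ and all ways of breaking ties,*
$$\frac1T\sum_{t\in S,\ t\le T}\Delta_t(f)\to0.$$

The main step is the following lemma, under the same hypotheses.

**Lemma 11 (Most rounds are typical).** *For every $\epsilon\in(0,1)$ there are constants $L,\Gamma$ such that the following holds almost surely, for all large powers of two $T$ and simultaneously for all $S$. Let $k=k_T$ and $p=Lk/T$. All but $10\epsilon T$ of the retained rounds $t\le T$ are typical, meaning that*

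- *(a) $X_s\in B[X_t,r_p(X_t)]$ for at least $k$ retained rounds $s<t$, and*
- *(b) $X_s\in B(X_t,r_p(X_t))$ for at most $\Gamma k$ rounds $s\le T$.*

*Proof.* Take $\delta$ from Definition 5, and then $C_1,C_2$ from Lemmas 8 and 9. Let $m\ge2/(\epsilon\delta)$ be a power of two, and set
$$L:=\frac{6m^2C_1}{\epsilon\delta},\qquad\Gamma:=\frac{C_2L}\delta,\qquad M:=\frac{C_1}p.$$
For large $T$ we have $p<1$. Divide $[1,T]$ into $m$ equal windows $I_1,\ldots,I_m$.

*The partitions.* Take the at most $M$ chains of Lemma 8. Cut each chain at the heights where its cumulative mass first reaches a positive multiple of $1/(mM)$ smaller than its total mass. This divides the chain into *rungs*, ordered by height. A rung is either the level set at a cut, or the preimage of one of the open intervals left by the cuts. Rungs of the second kind have mass at most $1/(mM)$, and we call them *light*. There are at most $2mM+M$ rungs in all.

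For large $T$, the rungs and the complement of the chains form a deterministic partition with at most $\delta T/m$ cells. Apply Definition 5 to this partition on each window.

Also apply Definition 5 on $[1,T]$ to three further partitions. The first consists of the enclosures and their complement, and has at most $\delta T$ cells for large $T$. The other two consist of the exceptional set of Lemma 8 or Lemma 9 and its complement. Almost surely, all $m+3$ values of $\mathrm{conc}$ are at most $2\epsilon$ for all large $T$. The rest of the proof is deterministic.

*Property (a).* At most $2\epsilon T$ instances lie outside the chains. Say that a rung is *shielded* once it and the lower rungs of its chain have together received $k$ retained instances. In each chain, the shielded rungs form an upper segment that grows over time.

Suppose that $t\in I_i$ is retained and that $X_t$ lies in a rung shielded before $I_i$ begins. By the definition of a chain, (a) holds unless this rung is both light and the lowest shielded rung. So a retained instance in $I_i$ that lies in a chain and violates (a) belongs to one of the following:

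1. a rung that is still unshielded at the end of $I_i$;
2. a rung that becomes shielded during $I_i$;
3. a light rung that was the lowest shielded rung of its chain at the start of $I_i$.

The first case accounts for fewer than $k$ rounds per chain and window. The total is at most $mMk=mC_1T/L\le\epsilon T$.

Let $U_i$ be the union of the rungs in the other two cases. A rung becomes shielded only once, so
$$\sum_{i=1}^m\nu(U_i)\le1+mM\cdot\frac1{mM}=2.$$
Hence at most $2/\delta\le\epsilon m$ windows have $\nu(U_i)>\delta$, and these contain at most $\epsilon T$ rounds. Every other window has $N_{I_i}(U_i)\le2\epsilon|I_i|$. Altogether, (a) fails in at most $6\epsilon T$ retained rounds.

*Property (b).* Call an enclosure $Q$ *overfull* if $N_{[1,T]}(Q)>T\nu(Q)/\delta$. The overfull enclosures have total mass at most $\delta$, so they contain at most $2\epsilon T$ instances. At most $2\epsilon T$ more lie in the exceptional set of Lemma 9.

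For any other $X_t$, the ball $B(X_t,r_p(X_t))$ is empty or lies in the enclosure containing $X_t$. That enclosure holds at most $TC_2p/\delta=\Gamma k$ instances. ∎

**Proof of Theorem 10.** Fix $\epsilon\in(0,1)$, take $L,\Gamma$ from Lemma 11, and let $\kappa:=\sup_tk_{2t}/k_t$. Put $\epsilon':=\epsilon/(1+\kappa\gamma\Gamma)$, and let $\delta'$ correspond to $\epsilon'$ in Definition 5.

By Lusin's theorem, there is a uniformly continuous $g:\mathbb R^d\to[0,1]$ such that $E:=\{f\ne g\}$ has mass at most $\delta'$. Choose $r>0$ so that $g$ changes by at most $\epsilon$ over distances at most $r$.

Let $T$ be a power of two, with $k$ and $p$ as in Lemma 11. Since $p\to0$, we have $\nu\{r_p>r\}\to0$. So almost surely, for all large $T$,
$$N_{[1,T]}(E)\le2\epsilon'T\qquad\text{and}\qquad N_{[1,T]}(\{r_p>r\})\le2\epsilon T.$$

Let $t\in(T/2,T]$ be typical. Then $k/\kappa\le k_t\le k$, and by (a) all its neighbors lie within $r_p(X_t)$ of $X_t$. If also $X_t\notin E$ and $r_p(X_t)\le r$, then
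$$\Delta_t(f)\le\epsilon+\frac\kappa k\,\#\{s\in\mathcal N_t:X_s\in E\}.$$

Fix $s\le T$ with $X_s\in E$, and let $\lambda$ be the counting measure of $X_1,\ldots,X_T$. Each such round $t$ with $s\in\mathcal N_t$ has $X_t\ne X_s$. By (b), it also has $\lambda(B(X_t,\|X_t-X_s\|))\le\Gamma k$. Lemma 7 shows that there are at most $\gamma\Gamma k$ such rounds. Bounding $\Delta_t(f)$ by one in all remaining rounds, we get
$$\sum_{t\in S\cap(T/2,T]}\Delta_t(f)\le10\epsilon T+2\epsilon T+\epsilon T+(1+\kappa\gamma\Gamma)\,2\epsilon'T=15\epsilon T.$$
Sum over dyadic intervals, and let $\epsilon$ tend to zero along a sequence. ∎

**Corollary 12.** *The three conclusions of Theorem 4(A) hold for every process that is dominated in hindsight.*

*Proof.* Take $S=\mathbb N$ and $f=\eta$. If $\eta$ is a concept and $k_t=1$, then $\Delta_t(\eta)$ is the indicator of a mistake for $t>1$. This gives the first conclusion.

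In general, bounded convergence gives $\sum_{t\le T}\mathbb E\Delta_t(\eta)=o(T)$. Condition on the instances and on the choice of neighbors, and write $\eta_t=\eta(X_t)$.

With a single neighbor $s$, the probability of a mistake is $\eta_t(1-\eta_s)+\eta_s(1-\eta_t)$. This is within $\Delta_t(\eta)$ of $2\eta_t(1-\eta_t)$, which gives the second conclusion.

With $k_t$ neighbors whose average label is $\hat\eta_t$, the probability of a mistake is at least $\min\{\eta_t,1-\eta_t\}$. It exceeds this value by at most $2\mathbb E|\hat\eta_t-\eta_t|\le2\Delta_t(\eta)+k_t^{-1/2}$, which gives the third. ∎

The freedom to choose $S$ has a further use. Consider the online form of Hart's (1968) condensed rule, which stores the first instance and afterwards only those that it misclassifies. Take $S$ to be the stored rounds. Theorem 10 then shows that, on every Borel concept, this rule almost surely makes $o(T)$ mistakes and stores $o(T)$ points.

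## 4 Mixing processes are dominated in hindsight

**Theorem 13.** *Let $a$ be a mixing rate with $\sum_ta(t)/t<\infty$. Every process with $\nu$-dominated marginals and $\alpha\le a$ is $\nu$-dominated in hindsight.*

Together with Corollary 12, this proves Theorem 4(A).

The union bound of Lemma 6 is no longer available, since there are exponentially many sets and only logarithmic mixing. Instead, we express the overlap between two adjacent blocks of instances as an inner product. We can then use an inequality that does not depend on the dimension.

**Lemma 14 (Dehling and Philipp, 1982).** *Let $F$ and $G$ take values in the unit ball of a separable Hilbert space. If $F$ depends on $(X_s)_{s\le t}$ and $G$ on $(X_s)_{s\ge t+m}$, then*
$$|\mathbb E\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle|\le10\,\alpha(m).$$

We need only finitely valued $F$ and $G$. In that case the lemma follows from Grothendieck's inequality, applied to the matrix $\Pr(F=u,G=v)-\Pr(F=u)\Pr(G=v)$.

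Let $\tilde G$ be a copy of $G$ that is independent of $F$. Applying the lemma to tensor powers gives
$$\mathbb E\langle F,G\rangle^q\le\mathbb E\langle F,\tilde G\rangle^q+10\,\alpha(m)\qquad(q=1,2,\ldots).\tag{2}$$

**Proof of Theorem 13.** Put $g_i:=\lceil2^{i/2}\rceil$ and $b_i:=a(g_i)+2^{-i/2}$. The sequence $(b_i)$ is nonincreasing, and it is summable by Cauchy condensation. Let $\xi_t\in[0,1]$ be a function of $X_t$, and let $J$ be an interval of length $2^i$. Separating the pairs of rounds less than $g_i$ apart from the others gives
$$\operatorname{Var}\Big(2^{-i}\sum_{t\in J}\xi_t\Big)\le10\,b_i.\tag{3}$$

Fix $\epsilon\in(0,1)$. Let $f_t$ be the density of $X_t$ with respect to $\nu$. Since $\nu\{f_t>H\}\le1/H$, we can fix $H$ so that $\Pr(f_t(X_t)>H)\le\epsilon$ for all $t$. Call round $t$ *ordinary* if $f_t(X_t)\le H$. Choose $K\ge1$ so that
$$\frac HK\le\frac{\epsilon^2}2\qquad\text{and}\qquad6\sum_{i:\,2^{i+1}>K}b_i\le\frac\epsilon2.$$
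Let $D\ge20/\epsilon$ be a power of two, and set $\delta:=\epsilon/(2DK)$.

Let $I$ be an interval of length $n=2^j$, and let $\Pi$ have at most $\delta n$ cells. Put $\beta:=b_{\lfloor j/2\rfloor}+j^{-2}$. We show that, for all large $j$,
$$\Pr\big(\mathrm{conc}(I,\Pi,\delta)>9\epsilon\big)\le C\beta.\tag{4}$$
Here and below, $C$ denotes constants that do not depend on $j$, $I$ or $\Pi$. Since $\beta$ is summable in $j$, the theorem then follows from the Borel–Cantelli lemma.

*Step 1: a recursion for overflow.* Give each cell $A\in\Pi$ the capacity $W_A:=K(1+n\nu(A))$. A *block* is an interval obtained from $I$ by repeated halving. For a block $J$, let $n_A(J)$ count the ordinary rounds in $J$ whose instances lie in $A$. Define
$$m_A(J):=\min\{n_A(J),W_A\},\qquad O(J):=\frac1{|J|}\sum_A\big(n_A(J)-W_A\big)_+\in[0,1].$$

Let $J$ have halves $J',J''$, in that order, each of length $2^i$. Abbreviate their counts in one cell by $n',n''$ and $m',m''$. Then
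$$(n'+n''-W)_+=(n'-W)_++(n''-W)_++(m'+m''-W)_+.$$
The last term is at most $m'm''/W$, because $(W-m')(W-m'')\ge0$.

Let $J^\circ$ be $J''$ without its first $g_i$ rounds, and define $m_A(J^\circ)$ in the same way. Set
$$F:=\Big(\frac{m_A(J')}{\sqrt{2^iW_A}}\Big)_{A\in\Pi},\qquad G:=\Big(\frac{m_A(J^\circ)}{\sqrt{2^iW_A}}\Big)_{A\in\Pi},\qquad Z_J:=\langle F,G\rangle.$$
Since $m_A^2/W_A\le n_A$, both vectors lie in the Euclidean unit ball, and $Z_J\in[0,1]$. Since $m_A(J')\le W_A$, restoring the removed rounds would raise $Z_J$ by at most $g_i2^{-i}\le2b_i$. Hence
$$O(J)\le\frac{O(J')+O(J'')}2+\frac{Z_J}2+b_i.\tag{5}$$

Let $\tilde Z_J:=\langle F,\tilde G\rangle$, where $\tilde G$ is computed from an independent copy $\tilde X$ of the process. Let $\phi$ be the function equal to $m_A(J')/W_A$ on each cell $A$. It takes values in $[0,1]$ and satisfies $\int\phi\,d\nu\le2^i/(Kn)$. Moreover,
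$$\tilde Z_J\le2^{-i}\sum_{t\in J''}\phi(\tilde X_t)\,\mathbf 1\{f_t(\tilde X_t)\le H\}.\tag{6}$$
Given $F$, the right side has mean at most $2^{i-j}H/K$. By (3), it has variance at most $10b_i$.

*Step 2: the expected overflow.* By (2) with $q=1$, we have $\mathbb EZ_J\le2^{i-j}H/K+10b_i$. Blocks of length at most $K$ have no overflow. Iterating (5) therefore gives, for every block $J$,
$$\mathbb EO(J)\le\frac HK+6\sum_{i:\,2^{i+1}>K}b_i\le\epsilon.\tag{7}$$

*Step 3: a weak tail bound.* We claim that every block $J_0$ of length $n/D$ satisfies
$$\Pr(O(J_0)>5\epsilon)\le C\beta^{1/10}.\tag{8}$$
Let $\ell:=\lfloor\frac1{10}\log_2(1/\beta)\rfloor$. Then $\ell\to\infty$ and $\ell\le\frac15\log_2j$. So for large $j$ we have $2^\ell>D$ and $b_{j-\ell}\le\beta$.

First consider the $2^\ell/D$ blocks of length $2^{j-\ell}$ inside $J_0$. By (7), the average of their overflows has mean at most $\epsilon$. Nonadjacent blocks are at least $2^{j-\ell}$ apart, so the variance of this average is at most
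$$3D2^{-\ell}+10a(2^{j-\ell})\le C\beta^{1/10}.$$
Thus the average exceeds $2\epsilon$ with probability at most $C\beta^{1/10}$.

Next consider a block $J\subset J_0$ whose halves have length $2^{j-h}$, where $1\le h\le\ell$. Put $\tau:=\epsilon2^{-h/3}$, so that $\epsilon\beta^{1/30}\le\tau<1$. The conditional mean in (6) is at most $\tau^2/2$. Chebyshev's inequality gives $\Pr(\tilde Z_J>\tau^2)\le C\beta\tau^{-4}$. By (2) and Markov's inequality,
$$\Pr(Z_J>\tau)\le\tau^{-q}\big(\tau^{2q}+C\beta\tau^{-4}\big)=\tau^q+C\beta\tau^{-4-q}.$$
Let $q$ be the least positive integer with $\tau^q\le\beta^{1/3}$. Then $\tau^q>\tau\beta^{1/3}$, so
$$\Pr(Z_J>\tau)\le\beta^{1/3}+C\beta^{2/3}\tau^{-5}\le C\beta^{1/3}.$$

There are at most $2^\ell\le\beta^{-1/10}$ such blocks $J$. So outside an event of probability at most $C\beta^{1/10}$, none of the thresholds above is exceeded. Iterating (5) then gives, for large $j$,
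$$O(J_0)\le2\epsilon+\frac\epsilon2\sum_{h\ge1}2^{-h/3}+\sum_{i\ge j-\ell}b_i\le5\epsilon.$$
This proves (8).

*Step 4: a summable tail bound.* Divide $I$ into $D$ equal blocks, and call one *bad* if its overflow exceeds $5\epsilon$. If at least twenty are bad, then some ten bad blocks are pairwise nonadjacent. By (8) and the definition of $\alpha$, any given ten pairwise nonadjacent blocks are all bad with probability at most
$$(C\beta^{1/10})^{10}+9a(n/D)\le C\beta.$$
So with probability at least $1-C\beta$, fewer than twenty blocks are bad. By (3), with probability at least $1-C\beta$, at most $2\epsilon n$ rounds of $I$ fail to be ordinary.

When both events hold, every union $U$ of cells with $\nu(U)\le\delta$ satisfies
$$N_I(U)\le2\epsilon n+5\epsilon n+\frac{20n}D+D\sum_{A\subset U}W_A\le8\epsilon n+2DK\delta n=9\epsilon n.$$
This proves (4). ∎

## 5 Non-convergence under slower mixing

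In this section, $a$ is a mixing rate for which
$$\Lambda_n:=1+\sum_{t\le n}\frac{a(t)}t\to\infty.$$

**Theorem 15.** *Let $k_n\to\infty$ be nondecreasing, with $\log k_n=o(\Lambda_n)$. There are a stationary process in $[0,1]$ with $\alpha\le a$, a Borel concept, and times $n_l\to\infty$ with the following property. Every nearest neighbor rule that uses between $1$ and $k_t$ neighbors in round $t$ satisfies*
$$\mathbb E[\mathrm{mistakes}_{n_l}]/n_l\to1.$$

The sequence $k_n=\lceil\Lambda_n\rceil$ is regular and meets the hypothesis. The reverse Fatou lemma turns the conclusion into $\limsup_T\mathrm{mistakes}_T/T=1$ almost surely. So this theorem implies Theorem 4(B).

### 5.1 Families with heavy-tailed gaps

Each instance will be assembled from digits, one for each *level* $l=1,2,\ldots$. A level interleaves many finite copies of Example 1, which we call families. The gaps within a family are spread over so many time scales that little dependence is visible at any one of them.

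Level $l$ has integer parameters $1\le R<N$ and $W\ge1$. Define a positive integer random variable $G$ by its hazard rate,
$$\Pr(G=g\mid G\ge g)=h(g):=\frac{a(2Ng)}{400\,g}.$$
Since $\sum_gh(g)=\infty$, it is almost surely finite.

A *family* $\omega$ consists of a tag $w\in\{1,\ldots,W\}$ and integer times $\tau_1<\cdots<\tau_N$. Its $i$th *member* occurs at time $\tau_i$, and is *red* if $i\le R$. Draw a Poisson process of families with intensity
$$\lambda(\{\omega\}):=\frac l{NW}\prod_{i<N}\Pr(G=\tau_{i+1}-\tau_i).$$
At any given time, the number of members is Poisson with mean $l$, and their indices are independent and uniform.

At each time, independently choose one of the members present, uniformly at random. If it has tag $w$ and index $i$, the level-$l$ digit is
$$\xi_t^{(l)}:=\frac w{W+1}\quad\text{if }i\le R,\qquad\qquad\xi_t^{(l)}:=\frac{w+4^{-i}}{W+1}\quad\text{if }i>R.$$
If no member is present, the digit is $0$. Digits of the first kind are called *red*. The digits form a stationary process, and each is red with probability at most $R/N$.

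**Lemma 16 (Families are mixing).** *Take finitely or countably many independent levels, with any parameters. Let $F$ be a square-integrable function of the tags, indices and choices of members at times up to $t$. Let $F'$ be such a function for times from $t+m$ onward. Then*
$$|\operatorname{Cov}(F,F')|\le a(m)\sqrt{\operatorname{Var}F\,\operatorname{Var}F'}.$$

The proof is in Appendix B. The lemma bounds maximal correlations, so the counterexample is in fact $\rho$-mixing at rate $a$.

### 5.2 Proof of Theorem 15

*Choosing the levels.* Let $n_0=1$, and suppose that the levels below $l$ and the time $n_{l-1}$ have been chosen. The *prefix* at time $t$ is the list of digits from those levels. It takes finitely many values. Let $\pi>0$ be $e^{-l}$ times the smallest probability of such a value. For a candidate time $n$, set
$$\epsilon_l:=2^{-l}/n_{l-1},\qquad R:=\lceil2k_n/\pi\rceil,\qquad N:=R/\epsilon_l,\qquad W:=n^2.$$
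As $n\to\infty$, we have $R\to\infty$ and $\log N=o(\Lambda_n)$. In particular, $N=n^{o(1)}$.

Fix $t\in(n/N,n]$. Call a non-red level-$l$ member at time $t$ *good* if its family satisfies three conditions:

1. $\tau_1\ge1$;
2. no other level-$l$ family with the same tag has a member in $[1,n]$;
3. for each possible prefix, at least $k_n$ of the times $\tau_1,\ldots,\tau_R$ carry that prefix and no other level-$l$ member.

We bound the expected number of non-red members at time $t$ that are not good. By the Mecke formula for Poisson processes, it is at most $l$ times the largest, over $i>R$, of the following probabilities. Add to the process an independent family with $\tau_i=t$, a uniform tag and independent gaps, and take the probability that it violates one of the conditions.

The first condition fails only if some gap exceeds $b:=\lfloor n/N^2\rfloor$. Since $a$ is nonincreasing and at most one,
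$$\sum_{g\le b}\frac{a(2Ng)}g\ge\sum_{2N\le s\le n/N}\frac{a(s)}s\ge\Lambda_n-O(\log N).$$
So the failure probability is at most $N\exp(-\Lambda_n/400+O(\log N))$, which tends to zero.

The second condition fails with probability at most $l\,n/W$, which also tends to zero.

For the third, fix a prefix. Consider the indicators that a time carries this prefix and no level-$l$ member of the original process. Each has mean at least $\pi$. By Lemma 16, their sum over any $R$ distinct times has variance at most
$$R\Big(1+2\sum_{m\le R}a(m)\Big)=o(R^2).$$
The sum has mean at least $\pi R\ge2k_n$. Chebyshev's inequality and a union bound over prefixes show that the failure probability tends to zero.

These bounds are uniform in $t$ and $i$. Choose $n=n_l>n_{l-1}$ so large that the expected number of non-red members that are not good is at most $1/l$ at every such $t$. This fixes level $l$.

*The instances and the concept.* Let $d_l\in(0,1]$ be the least distance between two possible level-$l$ digits. Put $s_1:=1/2$ and $s_{l+1}:=s_ld_l/20$, and define
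$$X_t:=\sum_{l\ge1}s_l\,\xi_t^{(l)}\in[0,1].$$
This process is stationary, and $\alpha\le a$ by Lemma 16.

The digits above level $l$ contribute at most $s_ld_l/10$ to the sum. So the sum is a continuous injection on the compact space of digit sequences, and each digit is a Borel function of the point. Define the concept to be the parity of the number of red digits. Set it to $0$ if that number is infinite or the point has no expansion.

*The mistakes.* With probability at least $1-n_l\sum_{j>l}\epsilon_j\ge1-2^{-l}$, no digit above level $l$ is red during $[1,n_l]$. Suppose that this happens. Suppose also that the level-$l$ member chosen at time $t\in(n_l/N,n_l]$ is good, with tag $w$ and index $i>R$. Put
$$u:=s_l4^{-i}/(W+1)\ \ge\ s_ld_l.$$

At least $k_{n_l}$ earlier instances have the same prefix as $X_t$ and the red digit with tag $w$. Every such instance is within $1.1u$ of $X_t$ and has the opposite label.

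Every other earlier instance is farther away:

- If it has a different prefix, its distance from $X_t$ is at least $18s_l>1.1u$.
- If it has the same prefix, then its level-$l$ digit is zero, has another tag, or comes from an earlier non-red member of the same family. In each case the digits differ by at least $3\cdot4^{-i}/(W+1)$, so the distance is at least $2.9u$.

Thus all neighbors used in round $t$ have the wrong label. It follows that
$$\frac{\mathbb E[\mathrm{mistakes}_{n_l}]}{n_l}\ge1-\frac1N-e^{-l}-\epsilon_l-\frac1l-2^{-l}.$$
Since $N\ge2^l$, the right side tends to one. ∎

## Appendix A. Constructing the enclosures

The argument repeats the smallest-ball construction of separators, as presented by Har-Peled (2011).

**Proof of Lemma 9.** Choose an integer $\ell$ and then $\Theta\ge2$ so that
$$\frac{9^d}\ell+\frac{\gamma(1+36\ell)^d}\Theta\le\delta.$$
Call an atom of $\nu$ *heavy* if its mass exceeds $p$. Let $\nu'$ be $\nu$ with its heavy atoms removed. Start with $V_0=\mathbb R^d$, and perform the following step for as long as $\nu'(V_{i-1})>\Theta p$.

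*One step.* Let $\nu_i$ be the restriction of $\nu'$ to $V_{i-1}$. Let $s^*$ be the infimum of the radii of closed balls with $\nu_i$-mass at least $\Theta p$. It is finite. It is also positive: otherwise the centers of arbitrarily small such balls would accumulate at an atom of $\nu'$ of mass at least $2p$.

Pick such a ball $B[z_i,s_i]$ with $s_i<2s^*$. Every closed ball of radius $s_i/2$ has $\nu_i$-mass less than $\Theta p$. At most $9^d$ of them are needed to cover $B[z_i,2s_i]$, so
$$\nu_i(B[z_i,2s_i])\le9^d\Theta p.$$
Between radii $s_i$ and $2s_i$ there are $\ell$ disjoint open shells of width $s_i/\ell$. One of them has $\nu_i$-mass at most $9^d\Theta p/\ell$. Let $D_i$ be the closed ball bounded by the middle sphere of that shell, and put $V_i:=V_{i-1}\setminus D_i$.

*The enclosures.* Each step removes $\nu'$-mass at least $\Theta p$, so the construction stops after $q\le1/(\Theta p)$ steps. The enclosures are the sets $D_i\cap V_{i-1}$ and $V_q$, with heavy atoms removed. Each has mass at most $9^d\Theta p$.

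Call $x$ *cut at step $i$* if $D_i$ is the first of the balls $D_1,\ldots,D_q$ to meet $B[x,r_p(x)]$, and does not contain it. These are Borel conditions. If $x$ is never cut, its ball lies in one of the sets $D_i\cap V_{i-1}$ or in $V_q$. The open ball $B(x,r_p(x))$ has mass at most $p$, so it contains no heavy atom and lies in one enclosure.

*The mass of cut points.* Suppose that $x$ is cut at step $i$. Then $x\in V_{i-1}$, and $B[x,r_p(x)]$ contains a point $y$ of the sphere bounding $D_i$. Also $r_p(x)>0$, so $x$ is not a heavy atom. Put $u:=s_i/(2\ell)$.

If $r_p(x)<u$, then $x$ lies in the chosen shell. These points have mass at most $9^d\Theta p/\ell$.

Otherwise, shrink $B[x,r_p(x)]$ toward $y$ until its radius is $u$. The resulting ball lies in both $B[x,r_p(x)]$ and $B[z_i,3s_i]$. Fix a $(u/3)$-net of $B[z_i,3s_i]$ with at most $(1+36\ell)^d$ points. The shrunken ball contains at least two net points, and hence one point $w\ne x$. We then have $\nu(B(x,\|x-w\|))\le p$. By Lemma 7, these $x$ have total mass at most $\gamma p(1+36\ell)^d$.

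Summing both bounds over the at most $1/(\Theta p)$ steps shows that the cut points have mass at most $\delta$. ∎

## Appendix B. Mixing of the family process

**Proof of Lemma 16.** By stationarity, take $t=0$. The *past piece* of a family records its tag and the indices and times of its members at times up to $0$. The *future piece* does the same for times from $m$ onward. A piece with no members is *empty*.

Let $\mathcal H_-\subset L^2(\lambda)$ consist of the functions that depend only on the past piece and vanish when it is empty. Define $\mathcal H_+$ in the same way from future pieces. We first show that
$$|\langle\phi,\psi\rangle|\le a(m)\,\|\phi\|\,\|\psi\|\qquad\text{for all }\phi\in\mathcal H_-,\ \psi\in\mathcal H_+.\tag{9}$$

*Step 1: a Schur test.* Let $E$ be the set of families for which both pieces are nonempty. For such a family, let $-s$ be its last time up to $0$, let $u:=m+s$, and let $v$ be its first time from $m$ onward. By the Cauchy–Schwarz inequality,
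$$|\langle\phi,\psi\rangle|^2\le\int_E\phi^2\sqrt{u/v}\,d\lambda\ \cdot\int_E\psi^2\sqrt{v/u}\,d\lambda.$$
The reflection $\tau\mapsto m-\tau$, with the indices reversed, preserves $\lambda$. It exchanges past with future and $u$ with $v$. So it suffices to prove that, conditionally on any nonempty past piece,
$$\mathbb E\big[\mathbf 1_E\sqrt{u/v}\big]\le a(m).\tag{10}$$

If the past piece contains all $N$ members, the left side is zero. Otherwise, the next gap has the law of $G$ conditioned on $G>s$, and the later gaps are independent copies of $G$. Write $c:=a(m)/400$. We claim that for every integer $z\ge m$,
$$\Pr(E,\ z\le v<2z)\le56\,c\,\min\{1,z/u\}.\tag{11}$$
Summing over $z=m,2m,4m,\ldots$ then gives (10), since
$$56\,c\sum_z\min\big\{\sqrt{u/z},\sqrt{z/u}\big\}\le56\,c\cdot\frac2{1-2^{-1/2}}\le a(m).$$

*Step 2: proof of (11).* Suppose first that $s\ge z$, so that $z\le u\le2s$. The event requires the next gap to be at most $s+2z$. Its probability is at most
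$$\sum_{s<g\le s+2z}h(g)\le\frac{2zc}s\le\frac{4cz}u.$$

Now suppose that $s<z$, so that $z/u\ge1/2$. On the event, $s+v\in[z,3z)$ is a sum of fewer than $N$ consecutive gaps, beginning with the next one. Gaps shorter than $z/(2N)$ contribute less than $z/2$ to this sum.

Extend the gaps to an infinite sequence by independent copies of $G$. Let $\Sigma$ be the sum of the gaps in $[z/(2N),3z]$ that precede the first gap larger than $3z$. The event implies $\Sigma\ge z/2$.

Write $\bar F(g):=\Pr(G>g)$ and $b:=\mathbb E[G\,\mathbf 1\{z/(2N)\le G\le3z\}]$. The first gap contributes at most $b/\bar F(s)$ to $\mathbb E\Sigma$. The others contribute at most $b\sum_{j\ge0}(1-\bar F(3z))^j$. Hence $\mathbb E\Sigma\le2b/\bar F(3z)$.

For $g\ge z/(2N)$ we have $g\,h(g)\le c$. Also $h(j)\le1/(4j)$, which gives $(1-h(j))^{-1}\le(1+1/j)^{1/2}$. Therefore
$$\frac b{\bar F(3z)}\le c\sum_{g\le3z}\frac{\bar F(g-1)}{\bar F(3z)}\le c\sum_{g\le3z}\sqrt{\frac{3z+1}g}\le7cz.$$
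By Markov's inequality, the event has probability at most $28c$. This proves (11), and so (9).

*Step 3: from one family to the whole process.* Regard all the levels together as a single Poisson process on the disjoint union of their sets of families. The spaces $\mathcal H_\pm$ become orthogonal sums over levels, and (9) still holds.

Average $F$ and $F'$ over the random choices of members. Given the Poisson process, these choices are independent across times. So averaging preserves the covariance and does not increase the variances. We may therefore assume that $F$ depends only on the nonempty past pieces, and $F'$ only on the nonempty future pieces.

We use the Fock space identity of Last and Penrose (2011, Theorem 1.1). For square-integrable functions of a Poisson process with $\sigma$-finite intensity $\lambda$, it states that
$$\operatorname{Cov}(F,F')=\sum_{q\ge1}\frac1{q!}\langle T_qF,T_qF'\rangle_{L^2(\lambda^q)},\qquad T_qF(\omega_1,\ldots,\omega_q):=\mathbb E[D_{\omega_1}\cdots D_{\omega_q}F].$$
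Here $D_\omega F$ is the change in $F$ when the point $\omega$ is added.

The function $T_qF$ depends only on the past pieces of its arguments, and it vanishes if any of them is empty. So $T_qF\in\mathcal H_-^{\otimes q}$, and likewise $T_qF'\in\mathcal H_+^{\otimes q}$.

By (9), the product of the orthogonal projections onto $\mathcal H_-$ and $\mathcal H_+$ has norm at most $a(m)$. Its $q$th tensor power has norm at most $a(m)^q\le a(m)$. Thus
$$|\operatorname{Cov}(F,F')|\le a(m)\sum_{q\ge1}\frac{\|T_qF\|\,\|T_qF'\|}{q!}\le a(m)\sqrt{\operatorname{Var}F\,\operatorname{Var}F'},$$
where the last step uses the Cauchy–Schwarz inequality and the same identity for the two variances. ∎
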